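# On the affine hull of the independent dominating set polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the linear equations that hold on the independent dominating set polytope of a graph. We show that it is NP-complete to decide whether this polytope is full dimensional, and coNP-complete to decide whether the graph is well-covered, even for triangle-free graphs. For planar graphs, and more generally for each nowhere dense class, we prove that the affine hull is spanned by the greedy extensions of independent sets of bounded size. Hence it can be computed in polynomial time. For bipartite graphs the same method takes quasi-polynomial time. Finally, we show that well-covered graphs with no cycle of length four, induced or not, can be recognized in $O(n^3)$ time.

## 1. Introduction

Let $G=(V,E)$ be a graph on $n$ nodes. An *independent dominating set* (IDS for short) of $G$ is an independent set that is maximal under inclusion. The polytope $P_{ID}(G)$ is the convex hull of the incidence vectors $\chi^I$ of these sets. A weighting $w\in\mathbb R^V$ is *uniform* if all IDSs have the same weight. The uniform weightings are thus the left-hand sides of the equations valid for $P_{ID}(G)$. They form a vector space of dimension $n-\dim P_{ID}(G)$, and this number is known as the *well-covered dimension* of $G$ [1,6]. The graph is *well-covered* [21] if the all-ones weighting is uniform.

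A linear description of a polytope starts with its equations. Mahjoub and Mailfert [17] described $P_{ID}(G)$ for cycles. Their analysis of the facets uses the fact that $P_{ID}(C_n)$ is full dimensional for $n\ge 8$ [8]. Their lifting results for general graphs take full dimensionality as a hypothesis. The complexity of testing this hypothesis, and of computing the dimension, is stated as open by Milanič and Pivač [18].

Recognizing well-covered graphs is coNP-complete [7,24], and remains so for $K_{1,4}$-free graphs [5]. It is polynomial for bipartite graphs [23], for graphs of girth at least five [11], and for graphs with no cycle of length four or five [12]. A survey is given in [22]. The girth theorem excludes both triangles and 4-cycles, which raises the question of excluding only one of them. For graphs without 4-cycles, Brown, Nowakowski and Zverovich [2] obtained a polynomial algorithm under an additional degree-type restriction.

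The whole affine hull can be computed in polynomial time for graphs of bounded degree [4], graphs of girth at least seven [6], chordal graphs [1], graphs without cycles of lengths four, five and six [16], claw-free graphs [15] and fork-free graphs [18]. As far as we know, even the recognition problem was open for triangle-free graphs, for graphs without 4-cycles, and for planar graphs.

In this paper we settle these three cases and the question on the dimension. For triangle-free graphs, both recognition and full dimensionality are hard. For planar graphs, the whole affine hull can be found in polynomial time. This holds in every nowhere dense class, and so extends the bounded degree result of [4]. For graphs without 4-cycles, recognition is polynomial; here we treat only the all-ones weighting. We also give a quasi-polynomial algorithm for the affine hull in bipartite graphs. The constants in our algorithms are large, and we have not tried to reduce them.

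Section 2 states the results and gives two basic lemmas. Section 3 proves the descriptions of the affine hull. Section 4 deals with triangle-free graphs, and Section 5 with graphs without 4-cycles.

We close this section with notation. Graphs are finite and simple. We write $N(v)$ for the set of neighbors of $v$, and $N[v]=N(v)\cup\{v\}$. For a node set $S$, the sets $N(S)$ and $N[S]$ are the corresponding unions. We say that $S$ *dominates* $U$ if $U\subseteq N(S)$. For an independent set $S$, put $G_S=G-N[S]$. We write $S+v$ and $S-v$ for adding and removing one node. A graph is *$H$-free* if it has no induced subgraph isomorphic to $H$. It is *without 4-cycles* if it has no cycle of length four as a subgraph. For a statement $\mathcal A$, the number $[\mathcal A]$ is $1$ if $\mathcal A$ holds and $0$ otherwise.

## 2. The affine hull of $P_{ID}(G)$

### 2.1. Description and complexity

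Fix a linear order on $V$. Given an independent set $Q$, scan the nodes in this order and add each node that has no neighbor in the current set. The result is an IDS, denoted by $g(Q)$. Let
$$\mathcal A_K(G)=\operatorname{aff}\{\chi^{g(Q)} : Q \text{ independent},\ |Q|\le K\}.$$

A *depth-2 $K_m$-minor* consists of $m$ disjoint node sets, pairwise joined by an edge, each inducing a connected graph of radius at most two. A planar graph has none for $m=5$. Every proper minor-closed class, and more generally every nowhere dense class [19], excludes one for some $m$.

**Theorem 2.1.** *For every $m\ge3$ there is a number $K$ such that, if $G$ has no depth-2 $K_m$-minor, then $\operatorname{aff}P_{ID}(G)=\mathcal A_K(G)$ for every order on $V$.*

**Theorem 2.2.** *Let $G$ be bipartite, and let one side precede the other in the order. Then $\operatorname{aff}P_{ID}(G)=\mathcal A_K(G)$ for $K=2(\lfloor\log_2 n\rfloor+1)^3$.*

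Gaussian elimination gives the following consequence.

**Corollary 2.3.** *The equations and the dimension of $P_{ID}(G)$ can be computed in polynomial time in each nowhere dense class, and in time $n^{O(\log^3 n)}$ for bipartite graphs. In particular, well-covered planar graphs can be recognized in polynomial time.*

The next two theorems concern the two halves of the girth condition.

**Theorem 2.4.** *For triangle-free graphs $G$,*

(i) *deciding whether $G$ is well-covered is coNP-complete;*

(ii) *deciding whether $P_{ID}(G)$ is full dimensional is NP-complete.*

**Theorem 2.5.** *One can decide in $O(n^3)$ time whether a graph without 4-cycles is well-covered.*

### 2.2. Structural properties

The two lemmas below are standard (compare [4,22]).

**Lemma 2.6.** (i) *If $S$ is independent, a uniform weighting of $G$ is uniform on $G_S$ and on each component of $G_S$.*

(ii) *Suppose that all IDSs of $G$ have size $\alpha$, and let $S$ be an IDS of $G-N[v]$. Then $|S|=\alpha-1$, and $G_S$ is a clique containing $v$.*

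**Proof.** The IDSs of $G$ containing $S$ are the sets $S\cup I$ with $I$ an IDS of $G_S$. This gives (i). In (ii), $S+v$ is an IDS of $G$, so every IDS of $G_S$ has one node. □

**Lemma 2.7.** *If $G$ is not well-covered, there are an independent set $S$ and two IDSs $X,Y$ of $G_S$ such that $1\le|X|<|Y|$ and every node of $X$ is adjacent to every node of $Y$.*

**Proof.** Choose $S$ so that $G_S$ is not well-covered and has as few nodes as possible. Let $X,Y$ be IDSs of $G_S$ with $|X|<|Y|$. Suppose that $x\in X$ and $y\in Y$ are equal or nonadjacent, and take an IDS $I$ of $G_S$ containing both. The graphs $G_{S+x}$ and $G_{S+y}$ are well-covered. Hence $|X|=|I|=|Y|$, a contradiction. □

## 3. Proofs of Theorems 2.1 and 2.2

We use a theorem of Ding, Seymour and Winkler in the following form.

**Theorem 3.1** ([9]). *For every $m\ge3$ there is a number $K$ with the following property. Let $\mathcal F$ be a finite family of nonempty finite sets, and suppose that no set of at most $K$ elements meets all its members. Then $\mathcal F$ contains either $m$ pairwise disjoint sets, or $m$ sets such that any two of them share an element lying in none of the other $m-2$.*

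The first proof also uses the lexicographic exchange familiar from the enumeration of maximal independent sets [13].

**Proof of Theorem 2.1.** Take $K$ from Theorem 3.1. Say that an IDS $I'$ *precedes* an IDS $I$ if the first node of their symmetric difference lies in $I'$. Suppose that the theorem fails, and let $I$ be the first IDS with $\chi^I\notin\mathcal A_K(G)$.

For $z\notin I$, let $X_z=N(z)\cap I$. This set is nonempty. Let $B$ be the set of nodes $b\notin I$ that come before all nodes of $X_b$.

Suppose that $Q\subseteq I$ meets $X_b$ for every $b\in B$. Then each node outside $I$ has a neighbor in $Q$ or an earlier neighbor in $I$. By induction along the scan, $g(Q)=I$, and so $|Q|>K$. Thus Theorem 3.1 applies to the family $\{X_b:b\in B\}$.

The second outcome of that theorem gives a subgraph obtained from $K_m$ by subdividing each edge once. This contains a depth-2 $K_m$-minor. Hence there are $b_1,\dots,b_m\in B$ whose sets $X_i=X_{b_i}$ are pairwise disjoint.

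Put $Z_i=\{z\notin I:X_z\subseteq X_i\}$. The graph $G_{I\setminus X_i}$ has node set $X_i\cup Z_i$. Let $M_i$ be an IDS of this graph containing $b_i$, so that $M_i\subseteq Z_i$. Then
$$I_i=(I\setminus X_i)\cup M_i$$
is an IDS of $G$. It precedes $I$, because $b_i$ comes before all nodes of $X_i$.

**Claim 1.** *For $i<j$, either an edge joins $Z_i$ to $Z_j$, or there is a node $z_{ij}\notin I$ such that $X_{z_{ij}}$ is contained in $X_i\cup X_j$ and meets both sets.*

**Proof.** Otherwise $G_{I\setminus(X_i\cup X_j)}$ is the disjoint union of the graphs induced by $X_i\cup Z_i$ and $X_j\cup Z_j$. Then
$$I_{ij}=(I\setminus(X_i\cup X_j))\cup M_i\cup M_j$$
is an IDS that precedes $I$. But now $\chi^I=\chi^{I_i}+\chi^{I_j}-\chi^{I_{ij}}$ lies in $\mathcal A_K(G)$, a contradiction. ♦

The sets $X_i\cup Z_i$ are pairwise disjoint. The nodes $z_{ij}$ are distinct and lie outside these sets. Add each $z_{ij}$ to $X_i\cup Z_i$. Within the $i$th resulting set, every node is at distance at most two from $b_i$. By Claim 1, the sets are pairwise joined by an edge. They form a depth-2 $K_m$-minor, a contradiction. □

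For bipartite graphs, we replace the four-term identity of Claim 1 by an alternating sum over a larger cube. The query argument below is the usual one that bounds decision tree depth by a product of certificate sizes (see [3]).

**Proof of Theorem 2.2.** Let the sides be $A_0$ and $B_0$, with $B_0$ first. Put
$$s=\lfloor\log_2 n\rfloor+1,\qquad k=s^2,\qquad \varepsilon=1/(2k),$$
so that $\varepsilon K=s$. Suppose that the theorem fails. Choose an IDS $I$ with $\chi^I\notin\mathcal A_K(G)$ and with $|I\cap A_0|$ minimum.

Let $A=I\cap A_0$ and $B=B_0\setminus I$. The graph $G'=G_{I\cap B_0}$ has node set $A\cup B$, and $A$ dominates $B$. From now on, neighborhoods are taken in $G'$.

If $Q\subseteq A$ dominates $B$, then $g(Q)=I$, and so $|Q|>K$. It follows that there is a nonempty set $B'\subseteq B$ such that every node of $A$ has at most $\varepsilon|B'|$ neighbors in $B'$. Indeed, otherwise $K$ greedy choices would leave at most $n(1-\varepsilon)^K<1$ nodes of $B$ undominated.

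Choose $y_1,\dots,y_k$ independently and uniformly from $B'$. For $b\in B$, call a sequence of indices $i_1,\dots,i_r$ a *$b$-sequence* if the following holds for each $t\le r$: the set
$$N(b)\setminus N(\{y_{i_1},\dots,y_{i_{t-1}}\})$$
is nonempty, and its first node is adjacent to $y_{i_t}$. The indices of such a sequence are distinct.

A fixed sequence of $s$ distinct indices is a $b$-sequence with probability at most $\varepsilon^s$. So a $b$-sequence of length $s$ exists with probability at most $(k\varepsilon)^s=2^{-s}$. Similarly, a node $a\in A$ is adjacent to $y_i$ for at least $s$ indices $i$ with probability at most $2^{-s}$. Since $n2^{-s}<1$, we can fix $y_1,\dots,y_k$ so that none of these events occurs.

For $D\subseteq\{1,\dots,k\}$, put $U_D=N(\{y_i:i\in D\})$ and
$$I_D=(A\setminus U_D)\cup\{b\in B:N(b)\subseteq U_D\}.$$
This is an IDS of $G'$, and $I_\emptyset=A$.

We claim that membership of a given node in $I_D$ can be decided with fewer than $k$ adaptive queries of the form "is $i\in D$?". For $a\in A$, query the at most $s-1$ indices $i$ with $y_i\in N(a)$.

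For $b\in B$, build a $b$-sequence with indices in $D$, starting from the empty sequence. If the nodes chosen so far dominate $N(b)$, then $b\in I_D$. Otherwise take the first node $a\in N(b)$ that they miss, and query the indices $i$ with $y_i\in N(a)$. If none lies in $D$, then $b\notin I_D$. If one does, append it and continue. The sequence never reaches length $s$, so at most $s(s-1)<k$ queries are made. This proves the claim.

Each outcome of such a procedure leaves some index unqueried. Hence the signs $(-1)^{|D|}$ cancel over the sets $D$ leading to that outcome. It follows that $\sum_D(-1)^{|D|}\chi^{I_D}=0$, and so $\chi^A$ is an affine combination of the vectors $\chi^{I_D}$ with $D\ne\emptyset$.

Adding $I\cap B_0$ to all these sets expresses $\chi^I$ as an affine combination of IDSs of $G$ with fewer nodes in $A_0$. This contradicts the choice of $I$. □

## 4. Triangle-free graphs and complexity consequences

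The classical reduction from satisfiability [7] places the clauses in a clique. This clique contributes one node when some clause is unsatisfied, however many are. We replace it by a half graph, which has the same effect up to a linear term, and we cancel that term clause by clause.

Let $\varphi$ be a 3-CNF formula with $m\ge2$ clauses, each on three distinct variables. For clause $j$, take nodes $p_j,q_j$ and a set
$$\Gamma_j=\{a_j,b_j,c_j,r_j,r'_j,s_j,s'_j\}.$$
The nodes $a_j,b_j,c_j$ stand for the literals of the clause and are called *literal nodes*. The graph $G$ has the following edges:

- $r_jr'_j,\ s_js'_j,\ a_jr_j,\ a_js'_j,\ b_jr'_j,\ b_js'_j$ and $c_js_j$, for each $j$;
- all edges between $\{p_j,q_j\}$ and $\{a_j,b_j,c_j\}$, for each $j$;
- $p_iq_j$, for all $i<j$;
- all edges between literal nodes that stand for complementary literals.

The literal nodes induce a bipartite graph, and every other node has an independent neighborhood. Hence $G$ is triangle-free. The graph induced by $\Gamma_j+p_j$ is the eight-node member of Pinter's family of well-covered graphs of girth four [20].

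**Lemma 4.1.** *Let $I$ be an IDS of $G$, and let $D$ be the set of clauses with no literal node in $I$. Then*
$$|I\cap\Gamma_j|=3-[j\in D]\quad\text{for all } j,\tag{1}$$
$$|I\cap\{p_1,q_1,\dots,p_m,q_m\}|=|D|+[D\ne\emptyset].\tag{2}$$

**Proof.** Let $L=I\cap\{a_j,b_j,c_j\}$. The set $I$ contains exactly one of $r_j,r'_j$, unless $a_j,b_j\in L$, when it contains neither. It contains exactly one of $s_j,s'_j$, unless $L$ contains $c_j$ and at least one of $a_j,b_j$, when it contains neither. So for $|L|=0,1,2,3$, these four nodes contribute $2,2,1,0$, respectively. This gives (1).

The set counted in (2) is an IDS of the graph induced by $\{p_j,q_j:j\in D\}$. A set is independent in this graph exactly when each of its $q$-indices is at most each of its $p$-indices. For $D\neq\emptyset$, the IDSs are therefore the sets
$$\{q_j:j\in D,\ j\le t\}\cup\{p_j:j\in D,\ j\ge t\},\qquad t\in D.\tag{3}$$
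Each has $|D|+1$ nodes. □

**Proof of Theorem 2.4(i).** Two IDSs of different sizes certify a negative answer, so the problem is in coNP. By Lemma 4.1,
$$|I|=3m+[D\ne\emptyset].$$
An IDS containing $p_1$ has $D\ne\emptyset$. An IDS with $D=\emptyset$ exists if and only if some independent set contains a literal node of every clause, that is, if and only if $\varphi$ is satisfiable. Thus $G$ is well-covered if and only if $\varphi$ is unsatisfiable. □

For part (ii), put $V_1=\Gamma_1+q_1$, $V_2=\Gamma_m+p_m$ and $V_0=V\setminus(V_1\cup V_2)$.

**Lemma 4.2.** *Every uniform weighting $w$ of $G$ is constant on each of $V_0$, $V_1$ and $V_2$.*

**Proof.** For $j\ge2$, the set $\Gamma_j+p_j$ induces a component of $G_S$, where $S=\{p_i:i\ne j\}$. Dropping the index $j$, the following sets are IDSs of this component:
$$\{p,r,s\},\ \{p,r',s\},\ \{p,r,s'\},\ \{b,r,s\},\ \{a,r',s\},\ \{c,r,s'\},\ \{a,b,s\},\ \{a,b,c\}.$$
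By Lemma 2.6(i) they have equal weight, which forces $w$ to be constant on $\Gamma_j+p_j$. In the same way, $S=\{q_i:i\ne j\}$ shows that $w$ is constant on $\Gamma_j+q_j$ for $j\le m-1$.

The sets (3) with $D=\{1,\dots,m\}$ become IDSs of $G$ when all nodes $r_j,s_j$ are added. Comparing consecutive values of $t$ gives $w(p_t)=w(q_{t+1})$ for $t<m$. The lemma follows. □

**Proof of Theorem 2.4(ii).** Full dimensionality is certified by $n+1$ IDSs with affinely independent incidence vectors, so the problem is in NP.

Let $G'$ consist of $G$ and a disjoint cycle $C$ on eight nodes, with one node $\rho$ of $C$ joined to $q_1$ and $p_m$. As $q_1$ and $p_m$ are nonadjacent, $G'$ is triangle-free. Let $w$ be a uniform weighting of $G'$.

Take an IDS $S$ of $G$ that contains literal nodes of both clause $1$ and clause $m$. Then $G'_S=C$. Since $P_{ID}(C_8)$ is full dimensional [8], Lemma 2.6(i) shows that $w$ vanishes on $C$. The same lemma, applied to a neighbor of $\rho$ on $C$, shows that $w$ is uniform on $G$.

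Let $I$ be an IDS of $G$ containing $a_m,p_1,q_1$. Let $R$ and $R'$ be IDSs of $C$ with $\rho\in R\setminus R'$. Every neighbor of $q_1$ in $G$ is adjacent to $p_1$. Hence both $I\cup R'$ and $(I-q_1)\cup R$ are IDSs of $G'$, and so $w(q_1)=0$. Using $a_1,p_m,q_m$ instead gives $w(p_m)=0$. By Lemma 4.2, $w$ is a multiple of $\chi^{V_0}$.

Now let $I$ be any IDS of $G'$, and define $D$ as before. The nodes $q_1$ and $p_m$ are isolated in the half graph formed by the edges $p_iq_j$. So the proof of Lemma 4.1 gives
$$|I\cap V_0|=\sum_{1<j<m}\bigl(3-[j\in D]\bigr)+|D\setminus\{1,m\}|+[D\ne\emptyset]=3(m-2)+[D\ne\emptyset].$$
Thus $\chi^{V_0}$ is uniform if and only if $\varphi$ is unsatisfiable. Therefore $P_{ID}(G')$ is full dimensional if and only if $\varphi$ is satisfiable. □

As a consequence, recognition is hard in $H$-free graphs for all but finitely many connected graphs $H$.

**Corollary 4.3.** *Recognizing well-covered $H$-free graphs is coNP-complete whenever $H$ contains a triangle, or has more than ten nodes in components of order at least three.*

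**Proof.** By Theorem 2.4 and the result of [5] on $K_{1,4}$-free graphs, we may assume that $H$ is triangle-free and has maximum degree at most three.

In the classical reduction, each variable gives an edge between its two literals, the clauses form a clique, and each clause is joined to its literals. The resulting graph is well-covered exactly when the formula is unsatisfiable. So we may also assume that $H$ is an induced subgraph of such a graph.

Then $H$ has a clique of at most two nodes whose deletion leaves maximum degree at most one. The component containing this clique has at most ten nodes, and every other component has at most two. This contradicts the hypothesis. □

## 5. Graphs without 4-cycles

In this section all graphs are without 4-cycles, so any two nodes have at most one common neighbor. We use three consequences repeatedly:

- a node other than $u$ has at most one neighbor in $N(u)$;
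- each set $N(v)$ induces a graph of maximum degree at most one;
- for fixed $v$, the sets $T_u=N(u)\setminus N[v]$, $u\in N(v)$, are pairwise disjoint.

### 5.1. Nodes of large degree

**Lemma 5.1.** *There is a nondecreasing function $h$ such that any list of $h(s)$ independent sets, each of at most $s$ nodes, has two members whose union is independent.*

**Proof.** We may assume that the sets are distinct. For any given $k$, a long enough list contains a sunflower with $k$ petals [10], that is, $k$ sets whose pairwise intersections all equal one kernel. A node of the kernel has no neighbor in any of these sets. If no union of two of them is independent, then every two petals are joined by an edge. This gives $\binom k2$ edges on at most $ks$ nodes. A graph without 4-cycles on $N$ nodes has at most $N^{3/2}$ edges [14], so $k$ is bounded in terms of $s$. □

Put $h_0=h(3)$, $d=2h_0^2+h_0$ and $\Delta=2d$. Call a node *light* if its degree is at most $\Delta$, and *heavy* otherwise. In the next three lemmas, $G$ is well-covered and $\alpha$ is the size of its IDSs.

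**Lemma 5.2.** *If $v$ has degree at least $\Delta$, then no independent set of $G-N[v]$ dominates $N(v)$.*

**Proof.** Suppose that $S$ is such a set. Choose an independent set $J\subseteq N(v)$ with $|J|=d$. Call an independent set a *transversal* if it consists of one node from each $T_u$, $u\in J$.

Pass to $G_{S_0}$, where $S_0=S\setminus\bigcup_{u\in J}T_u$. This is a well-covered graph in which $N(v)=J$ and a transversal exists. Among all graphs with these properties, take $G$ with the fewest nodes, and put $Z=V\setminus N[J]$. Then
$$\text{every transversal dominates } Z.\tag{4}$$
Indeed, if a transversal did not dominate $z\in Z$, then $G-N[z]$ would be a smaller example.

Let $I$ be an IDS containing $v$ and a transversal. Put $X_u=I\cap T_u$ for $u\in J$, and let $J_1=\{u\in J:|X_u|=1\}$. Choose $I$ so that $|J_1|$ is minimum.

**Claim 2.** *Fewer than $h_0$ nodes $u\in J$ have $|X_u|\le2$.*

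**Proof.** The set $(I\setminus N(u))+u$ is independent and has $\alpha-|X_u|$ nodes. Extend it to an IDS by a set $Y_u$, so that $|Y_u|=|X_u|$. No node of $Y_u$ lies in $J$, since $I\setminus N(u)$ dominates $J-u$. Hence each node of $Y_u$ has a neighbor in $X_u$ and none in $I\setminus X_u$. The independent sets $Y_u+u$ are therefore pairwise disjoint.

Suppose that $(Y_u+u)\cup(Y_{u'}+u')$ is independent for some $u\ne u'$. Its union with $I\setminus(X_u\cup X_{u'}\cup\{v\})$ is then an independent set of size $\alpha+1$, which is impossible. The claim now follows from Lemma 5.1. ♦

In particular, $|J_1|<h_0$ and $\alpha>2d-h_0$.

Let $Q=\bigcup_{u\in J_1}X_u$. A node $z\in Z$ has a non-neighbor in $X_u$ for each $u\in J\setminus J_1$. So by (4), $Q$ dominates $Z$.

The independent set $Q\cup(J\setminus J_1)$ has $d$ nodes. It extends to an IDS by $\alpha-d>2h_0^2$ further nodes. These cannot lie in $Z$, in $J+v$, or in $T_u$ for $u\notin J_1$. Hence $|T_{u_0}\setminus I|>2h_0$ for some $u_0\in J_1$.

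The sets $X_u$ with $|X_u|\le2$ contain fewer than $2h_0$ nodes in total, and each of these nodes has at most one neighbor in $T_{u_0}$. So some $t\in T_{u_0}\setminus I$ is adjacent to none of them. Extend $(I\setminus N(t))+t$ to an IDS $I'$.

The set $I'$ contains $v$ and every $X_u$ with $|X_u|\le2$. It keeps at least two nodes of every other $X_u$, and it has at least two nodes in $T_{u_0}$. This contradicts the minimality of $|J_1|$. □

**Lemma 5.3.** *If $S$ is independent and $G_S$ is a nonempty clique $K$, then $K$ contains a light node.*

**Proof.** We have $|S|=\alpha-1$ and $|K|\le3$. If $|K|=1$, Lemma 5.2 applies. For $p\notin S\cup K$, let $X_p=N(p)\cap S$. This set is nonempty.

**Case 1.** $K=\{v,u\}$. We prove the slightly stronger statement that $v$ or $u$ has degree less than $\Delta$. Suppose not, and let $p\in N(v)\setminus N[u]$.

The set $(S\setminus X_p)+p$ is independent in $G-N[u]$. By Lemma 5.2, it fails to dominate some $y_p\in N(u)$. Then $y_p\ne v$ and $X_{y_p}\subseteq X_p$. Since $y_p\ne p$, the set $X_{y_p}$ consists of a single node $f_p$. Moreover, $y_p$ is not adjacent to $v$, as otherwise $v,p,f_p,y_p$ would form a 4-cycle.

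Thus $S-f_p+y_p$ is independent in $G-N[v]$, and it dominates $u$. By Lemma 5.2, it fails to dominate some other neighbor $p'$ of $v$. Then $X_{p'}=\{f_p\}$. Since $f_p$ has only one neighbor in $N(v)$, we get $p'=p$. Hence $X_p=\{f_p\}$.

The sets $\{p,y_p\}$ are independent and pairwise disjoint, and there are at least $\Delta-2\ge h(2)$ of them. By Lemma 5.1, some union $\{p,y_p,q,y_q\}$ with $p\ne q$ is independent. Adding it to $S\setminus\{f_p,f_q\}$ gives an independent set of size $\alpha+1$, a contradiction.

**Case 2.** $K=\{v,u,z\}$. Suppose that all three nodes are heavy, and let $p\in N(z)\setminus K$. The graph $G'=G-N[p]$ is well-covered. It contains $v$ and $u$, and each of them has lost only the neighbor $z$. So both have degree at least $\Delta$ in $G'$.

Suppose that $S\setminus X_p$ dominates $N(u)\setminus K$. Extend it to an IDS $S'$ of $G'-N[v]$. Then $S'$ contains no neighbor of $u$. By Lemma 2.6(ii), $G'_{S'}$ is the clique $\{v,u\}$, contrary to Case 1.

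Hence some $b_p\in N(u)\setminus K$ has $X_{b_p}\subseteq X_p$, and so $X_{b_p}$ is a single node $f'_p$. By symmetry, some $a_p\in N(v)\setminus K$ has $X_{a_p}=\{f_p\}\subseteq X_p$.

As there are no 4-cycles, $\{z,a_p,b_q\}$ is an independent set of three nodes for all $p,q\in N(z)\setminus K$. If $f_p=f'_p$, then $(S-f_p)\cup\{z,a_p,b_p\}$ is independent and has $\alpha+1$ nodes, which is impossible. So $|X_p|\ge2$ for every $p\in N(z)\setminus K$. These sets $X_p$ are pairwise disjoint.

Now take $p\ne q$. The set $(S\setminus\{f_p,f'_q\})\cup\{a_p,b_q\}$ is independent in $G-N[z]$. It dominates $v$ and $u$, and it still meets $X_{p'}$ for every $p'\in N(z)\setminus K$. So it dominates $N(z)$, contrary to Lemma 5.2. □

Call a node $u\in N(v)$ a *mate* of $v$ if $u$ belongs to $G_S$ for some IDS $S$ of $G-N[v]$.

**Lemma 5.4.** *Every node has fewer than $h(\Delta+1)$ light mates.*

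**Proof.** Let $u$ be a light mate of $v$, with $S$ as in the definition. Since $G_S$ lies within $N[v]$, the set $S$ dominates $T_u$. Choose $Q_u\subseteq S$ with at most $\Delta$ nodes that dominates $T_u$. Then $Q_u+u$ is independent.

Suppose that $(Q_u+u)\cup(Q_{u'}+u')$ is independent for distinct light mates $u,u'$. Extend $Q_u\cup Q_{u'}$ to an IDS $S'$ of $G-N[v]$. This set avoids $T_u\cup T_{u'}$. So $G_{S'}$ contains the nonadjacent nodes $u$ and $u'$, contrary to Lemma 2.6(ii). The bound follows from Lemma 5.1. □

### 5.2. The recognition algorithm

**Proof of Theorem 2.5.** Let $G$ be any graph without 4-cycles. We perform two steps, and accept $G$ if neither rejects it.

*Step 1.* For each heavy node $v$, start with $L(v)=\emptyset$. As long as some independent set of $G-N[v]$ dominates $L(v)$, do the following.

1. Extend that set to an IDS $S$ of $G-N[v]$.
2. If $G_S$ contains no node that is light in $G$, reject.
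3. Otherwise add one such node to $L(v)$. It is a neighbor of $v$, and it is new because $S$ dominates the previous $L(v)$.
4. If $|L(v)|$ has reached $h(\Delta+1)$, reject.

*Step 2.* Reject if there is an induced path $y,v,y'$, with $y$ and $y'$ light, such that some independent set of $G-N[\{y,v,y'\}]$ dominates $(N(y)\cup N(y'))\setminus N[v]$.

Suppose first that $G$ is well-covered. By Lemmas 2.6(ii), 5.3 and 5.4, Step 1 does not reject. If Step 2 rejects, extend the set that it finds to an IDS $S$ of $G-N[v]$. Then $G_S$ contains both $y$ and $y'$, contrary to Lemma 2.6(ii). So $G$ is accepted.

Suppose now that $G$ is not well-covered and passes Step 1. Take $S,X,Y$ from Lemma 2.7. As there are no 4-cycles, $X$ is a single node $v$. This node is adjacent to all other nodes of $G_S$. Hence each component of $G_S-v$ has one or two nodes, exactly one of which is in $Y$. Since $|Y|\ge2$, there are at least two components.

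Each of these components contains a light node. Indeed, let $y\in Y$ be heavy. The set $(S\cup Y)-y$ is independent in $G-N[y]$, so it fails to dominate some $u\in L(y)$. This light neighbor $u$ of $y$ lies in $G_S$. It differs from $v$, because $Y-y$ dominates $v$.

Choose light nodes $y,y'$ in two different components. Then $S$ shows that Step 2 rejects the path $y,v,y'$. The algorithm is therefore correct.

It remains to bound the running time. In Step 1, the set $L(v)$ consists of boundedly many light nodes. An independent set dominating it can thus be sought among boundedly many nodes. Each heavy node needs a bounded number of iterations, and each iteration takes $O(n^2)$ time.

In Step 2 there are $O(n^2)$ paths, and for each the set $U$ to be dominated has at most $2\Delta$ nodes. For $u\in U$, let $A_u$ be the set of neighbors of $u$ outside $N[\{y,v,y'\}]$. These sets can be found in $O(n)$ time. Any node chosen as a dominator has at most one neighbor in $A_u$. So the nodes $u$ with $|A_u|>2\Delta$ can always be dominated greedily, after at most one dominator has been chosen for each of the others. The remaining search has bounded size. Both steps therefore take $O(n^3)$ time. □
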